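# Tight formulations for the graph partition problem that are linear in the number of clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended graph formulation of Chopra and Shim for partitioning a graph into $k$ labeled clusters has $k^2$ variables per edge and is tight on trees. We develop a tight formulation based on the bonds of the graph. On every minor-closed class that excludes some $K_{2,m}$ and some crossed ladder, its size is $k$ times a polynomial in the number $n$ of nodes. On every other minor-closed class, we show that size $k^{2-\varepsilon}\,\mathrm{poly}(n)$ is impossible. For all $n$ and $k$, we also obtain tight formulations of size $O(nk^{2.9})$ for outerplanar graphs, improving on the junction tree bound $O(nk^3)$, and of size $O(nk\min\{k,n\log k\})$ for cacti. The last bound is optimal on cycles up to a factor polylogarithmic in $nk$.

*Keywords*: integer programming; extended formulation; graph partition problem; Potts model; bond; graph minor

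## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ nodes, and let $K=\{1,\dots,k\}$ with $k\ge2$. A partition of $V$ into $k$ labeled, possibly empty, clusters is a coloring $c:V\to K$. Its incidence vector $(x,y)$ has $x_{vt}=1$ if $c(v)=t$, has $y_{uv}=1$ if the edge $uv$ is not cut, and is zero elsewhere. Following Chopra and Rao [4], we write $P1(G,k)$ for the convex hull of these vectors. Linear optimization over $P1(G,k)$ is the graph partition problem with assignment costs and edge weights of either sign, also known as energy minimization in the Potts model.

A linear system is a *tight formulation* if its solution set projects onto $P1(G,k)$. Its *size* is the number of its inequalities. We denote the smallest size of a tight formulation by $\mathrm{xc}(G,k)$.

Chopra and Shim [5] gave a formulation of size $O(|E|k^2)$. They proved that it is tight on trees and that it is equivalent to the Chopra-Rao formulation with the generalized arc inequalities added. They also showed that it can have fractional extreme points once $G$ has a cycle. Relaxations with $O(k)$ variables per edge are known for Potts models (see Kleinberg and Tardos [13] and Zach and Häne [20]), but they are no stronger. The standard tight formulation beyond trees is the junction tree formulation, which has size $O(nk^{w+1})$ for treewidth $w$ (see Wainwright and Jordan [18] and Kolman and Koutecký [14]). It is cubic in $k$ on outerplanar graphs.

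In this paper, we determine the minor-closed classes that have tight formulations linear in $k$ and polynomial in $n$. The *crossed ladder* $\Gamma_m$ consists of $m$ layers of two adjacent nodes each, with all four edges between consecutive layers. In a connected graph, a *shore* is a nonempty proper subset $X\subset V$ such that $X$ and $V\setminus X$ both induce connected subgraphs. The edges leaving a shore form a *bond*.

**Theorem 1.** *For a minor-closed class $\mathcal G$ of graphs, the following are equivalent.*

*(a) There is a constant $C$ such that $\mathrm{xc}(G,k)\le Ckn^C$ for all $G\in\mathcal G$ and all $k$.*

*(b) There are constants $C$ and $\varepsilon>0$ such that $\mathrm{xc}(G,k)\le Ck^{2-\varepsilon}n^C$ for all $G\in\mathcal G$ and all $k$.*

*(c) For some $m$, neither $K_{2,m}$ nor $\Gamma_m$ belongs to $\mathcal G$.*

*(d) The connected graphs in $\mathcal G$ have polynomially many bonds.*

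*If these conditions hold, then $\mathrm{xc}(G,k)=O(kns^C)$ on $\mathcal G$, where $s$ is the number of nodes in a largest block of $G$.*

Condition (c) holds for trees, cacti and outerplanar graphs. It also holds for the $K_{2,4}$-minor-free graphs, since $\Gamma_3$ contains $K_{2,4}$, and for the minors of subdivisions of any fixed graph. The treewidth of a class satisfying (c) can be any constant, yet the exponent of $k$ is one. On trees the size is $O(nk)$, which has the order of the dimension of $P1(G,k)$. We do not regard that special case as new.

The degree $C$ is large, and we show that it must grow with $m$. Theorem 1 therefore improves on the junction tree formulation only when $k$ is large compared with the blocks. The upper bounds in our second theorem need no such relation between $k$ and $n$.

**Theorem 2.**

*(i) If $G$ is a cactus whose blocks have at most $s$ nodes, then $\mathrm{xc}(G,k)=O(nk\min\{k,s\log k\})$. If $G$ is a cycle and $n,k\ge4$, then $\mathrm{xc}(G,k)=\Omega\big(nk\min\{k,n\}/\log^3(nk)\big)$.*

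*(ii) If $G$ is outerplanar, then $\mathrm{xc}(G,k)=O(nk^{2.9})$.*

*(iii) For fixed $w\ge2$, no bound $Ck^{w+1-\varepsilon}n^C$ with $\varepsilon>0$ holds for all graphs of treewidth at most $w$ and all $k$. In particular, (ii) does not extend to series-parallel graphs.*

By (i), the size $O(nk^2)$ that Chopra and Shim use for trees suffices for all cacti. We do not claim that the exponent $2.9$ in (ii) is optimal.

We build on several earlier ideas. We pass from a dynamic program to a polyhedron as in Martin, Rardin and Campbell [16], whose method is also used in [5], and Kaibel and Loos [10]. Our hashing is a form of the color coding of Alon, Yuster and Zwick [1], which Kaibel, Pashkovich and Theis [11] applied to extended formulations. The lower bounds use unique disjointness, as in Fiorini et al. [9] and Kaibel and Weltge [12]. Related bounds for matrices with sparse columns are due to Lee, Raghavendra and Steurer [15].

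The equivalence of (c) and (d) is a graph-theoretic tool, which we prove to keep the paper self-contained. Its closest relatives are Ding's characterization of the minor-closed classes with polynomially many circuits [7] and his structure theorem for graphs without a large $K_{2,m}$ minor [8], in which crossed strips appear. Aprile et al. [2] also relate shores to excluded $K_{2,m}$ minors. Our contribution is the bond formulation and the resulting bounds for $P1(G,k)$.

Section 2 constructs the bond formulation. Section 3 applies it to cacti and outerplanar graphs. Section 4 proves the lower bounds and completes the proof of Theorem 1. The bound on the number of bonds is proved in Appendix A.

## 2 A bond formulation for the graph partition problem

We use three standard facts.

First, passing to a face or a projection does not increase the size of a formulation. Contracting an edge $e$ corresponds to the face $y_e=1$, and deletion corresponds to a projection. Hence $\mathrm{xc}(H,k)\le\mathrm{xc}(G,k)$ if $H$ is a minor of $G$.

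Second, suppose that nonempty polytopes $P_1,\dots,P_r$ have formulations of sizes $s_1,\dots,s_r$. By Balas [3], the convex hull of their union has a formulation of size $\sum_j(s_j+1)$. It represents a point as a convex combination $\sum_j\lambda_jp_j$ with $p_j\in P_j$, and each $\lambda_jp_j$ is linear in its variables.

The third fact is the junction tree theorem [18].

**Lemma 3.** *For each bag of a tree decomposition, let a probability distribution on the assignments of values to its nodes be given. If the distributions of adjacent bags agree on their common nodes, then all of them are marginals of one distribution.*

*Proof.* Sample an assignment at a root bag. Then sample each further bag conditionally on the nodes that it shares with its parent. □

Taking the blocks as bags and identifying the variables $x_{vt}$ at the cut nodes gives

$$\mathrm{xc}(G,k)\le\sum_{B\text{ a block of }G}\mathrm{xc}(B,k).\tag{1}$$

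The blocks have at most $2n$ nodes in total. We may thus concentrate on connected graphs, for which we prove the following theorem.

**Theorem 4.** *Let $G$ be connected, with $n\ge2$ nodes, $b$ shores and treewidth at most $w$. Then*

$$\mathrm{xc}(G,k)=O\big(n^2b^{w+2}(k+n^{w+2})\big),$$

*where the constant depends only on $w$.*

The formulation comes from a dynamic program whose states hold at most one color. To keep adjacent clusters differently colored, the states hold short labels in place of the other colors.

### 2.1 Hashing the colors

Let $p$ be the smallest prime with $p^{w+2}\ge k$ and $p>(w+1)|E|$. Since $|E|\le wn$, Bertrand's postulate gives

$$p^{w+2}=O(k+n^{w+2}).\tag{2}$$

Assign to the colors $t\in K$ distinct polynomials $f_t$ over $\mathbb F_p$ of degree at most $w+1$, with $f_1=0$ and $f_2=1$. Let $\mathcal H$ consist of the functions $t\mapsto f_t(\xi)$ for $\xi=0,1,\dots,(w+1)|E|$. None of them is constant. For $h\in\mathcal H$, we call $h(t)$ the *label* of $t$.

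**Lemma 5.** *For every coloring, there is $h\in\mathcal H$ under which the two ends of every cut edge have different labels.*

*Proof.* Two distinct polynomials $f_t$ agree in at most $w+1$ points. Each cut edge therefore rules out at most $w+1$ values of $\xi$. □

### 2.2 A dynamic program on shores

For $X\subseteq V$, let $\partial X$ be the set of nodes of $X$ that have a neighbor outside $X$. The dynamic program has a start state and, for each $h\in\mathcal H$, a separate copy of the three families of states below. In a state we choose a *move*, which may write a 0-1 vector in the $(x,y)$-space and may call other states.

- **fill**$(X,t)$, where $X$ is a shore or $X=V$, and $t\in K$. A move chooses shores $Y_1,\dots,Y_r\subseteq X\setminus\partial X$, with $r\ge0$, that are pairwise disjoint and pairwise nonadjacent. Put $U=X\setminus\bigcup_iY_i$. The move writes $x_{vt}=1$ for $v\in U$ and $y_e=1$ for the edges $e$ inside $U$. It calls split$(Y_i,h(t))$ for every $i$.

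- **split**$(Y,\alpha)$, where $Y$ is a shore and $\alpha\in h(K)$. A move partitions $Y$ into shores $X_1,\dots,X_r$ of $G$ and gives them labels $\beta_i\in h(K)$. Adjacent parts must have different labels, and parts that meet $\partial Y$ must have labels other than $\alpha$. The move calls pick$(X_i,\beta_i)$ for every $i$.

- **pick**$(X,\beta)$, where $X$ is a shore and $\beta\in h(K)$. A move chooses $t$ with $h(t)=\beta$ and calls fill$(X,t)$.

A move of the start state chooses $h$ and $t$, and calls fill$(V,t)$ in the copy for $h$.

Every state has a move. For a split state we may take $r=1$, because $h$ is not constant. The calls are acyclic, because a fill state calls only strictly smaller sets. An *outcome* of a state is the vector written by one of its moves plus one outcome of each state called by that move.

**Lemma 6.** *The outcomes of the start state are exactly the incidence vectors of the colorings of $G$.*

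*Proof.* We first show by induction that an outcome of a state with set $X$ is the incidence vector of a coloring of $G[X]$, with the following property. The nodes of $\partial X$ have color $t$ for fill$(X,t)$, label $\beta$ for pick$(X,\beta)$, and labels other than $\alpha$ for split$(X,\alpha)$.

In a fill move, $\partial X\subseteq U$. An edge of $G[X]$ that is inside neither $U$ nor some $Y_i$ joins $U$ to some $\partial Y_i$. Its ends have different labels, so it is cut, and its variable is correctly left at zero. In a split move, an edge between two parts joins $\partial X_i$ to $\partial X_j$, and is cut because $\beta_i\ne\beta_j$. A node of $\partial Y$ lies in some $\partial X_i$, so its label is not $\alpha$. The claim for pick moves is immediate.

Conversely, let $c$ be a coloring, and choose $h$ by Lemma 5. A *cell* is a connected component of the subgraph induced by a cluster. Adjacent cells have different labels. We call fill$(X,t)$ *good* if some cell $U$ of color $t$ satisfies $\partial X\subseteq U\subseteq X$. We call split$(Y,\alpha)$ *good* if $Y$ is a component of $G-U$ for a cell $U$ with label $\alpha$. We show by induction that a good state has an outcome that agrees with $c$. This suffices, since fill$(V,t)$ is good for any color $t$ used by $c$.

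Let fill$(X,t)$ be good, with cell $U$. Since $\partial X\subseteq U$, the components of $G[X\setminus U]$ are components of $G-U$. They are shores, because $G$ and $U$ are connected. They form a move, and the states it calls are good.

Let split$(Y,\alpha)$ be good, with cell $U$. For a cell $W\subseteq Y$, let $\widehat W$ be the complement of the component of $G-W$ that contains $U$. Equivalently, $\widehat W$ consists of the nodes from which every path to $U$ meets $W$. Then $\widehat W$ is a shore and $\partial\widehat W\subseteq W\subseteq\widehat W$. Moreover $\widehat W\subseteq Y$, because $V\setminus Y$ is connected, contains $U$ and avoids $W$.

Any two of these sets are nested or disjoint. Indeed, let $W\ne W'$. If $W'\subseteq\widehat W$, then $\widehat{W'}\subseteq\widehat W$, and symmetrically. Otherwise $W'\cap\widehat W=W\cap\widehat{W'}=\emptyset$. The connected set $\widehat{W'}$ then avoids $\partial\widehat W$ and has a node outside $\widehat W$, so it avoids $\widehat W$.

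Hence the maximal sets $\widehat W$ partition $Y$. We give each the label of $W$. An edge between two parts joins the corresponding cells, so their labels differ. If $\widehat W$ meets $\partial Y$, then $W$ is adjacent to $U$, so its label is not $\alpha$. We thus have a move. In each called state we pick the color $t$ of $W$ and reach the good state fill$(\widehat W,t)$. □

### 2.3 The bond formulation is tight

A state may have exponentially many moves, so we do not list them. We encode a move by $(o,z)$, where $o$ is the vector written and $z$ is the indicator vector of the states called. Let $M_\sigma$ be the convex hull of these vectors for a state $\sigma$.

The moves of fill$(X,t)$ are the solutions of the following constraint system on $G[X]$. Each node $v$ takes either the value $*$ or a shore $Y$ with $v\in Y\subseteq X\setminus\partial X$. If $u$ takes $Y$ and $v$ is a neighbor of $u$, then $v$ must take $Y$ when $v\in Y$, and must take $*$ otherwise. Since shores are connected, a shore is taken by all of its nodes or by none.

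For split$(Y,\alpha)$, each node $v\in Y$ takes a pair $(X,\beta)$, where $X$ is a shore with $v\in X\subseteq Y$, and $\beta\ne\alpha$ if $v\in\partial Y$. If $u$ takes $(X,\beta)$ and $v\in Y$ is a neighbor of $u$, then $v$ must take $(X,\beta)$ when $v\in X$, and must take a label other than $\beta$ otherwise.

In both systems, every constraint and every coordinate of $(o,z)$ involves only one node or the two ends of one edge. Take a tree decomposition of width at most $w$ with at most $n$ bags, and introduce a probability for each feasible assignment of each bag. By Lemma 3, $M_\sigma$ is the image of a polytope

$$\{\mu\ge0:A_\sigma\mu=e_\sigma\}$$

under a linear map $\mu\mapsto(O_\sigma\mu,Z_\sigma\mu)$ with nonnegative coefficients. The number of variables is at most $n(b+1)^{w+1}$ for a fill state and $n(bp)^{w+1}$ for a split state. For the other states we use one variable per move.

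The *bond formulation* is the system

$$\mu^\sigma\ge0,\qquad A_\sigma\mu^\sigma=\lambda_\sigma e_\sigma\qquad\text{for all states }\sigma,\tag{3}$$

$$\lambda_{\rm start}=1,\qquad\lambda_\tau=\sum_\sigma(Z_\sigma\mu^\sigma)_\tau\qquad\text{for all other states }\tau,\tag{4}$$

$$(x,y)=\sum_\sigma O_\sigma\mu^\sigma.\tag{5}$$

*Proof of Theorem 4.* By Lemma 6, every incidence vector is an outcome of the start state. Adding up the vectors $\mu$ of the moves used gives a solution of (3)-(5). So the projection of the system contains $P1(G,k)$.

For the reverse inclusion, fix a cost vector $\gamma$, and let $\nu_\sigma$ be the least cost of an outcome of $\sigma$. Every $(o,z)\in M_\sigma$ satisfies $\gamma\cdot o+\sum_\tau z_\tau\nu_\tau\ge\nu_\sigma$. In a solution of (3)-(5) we have $\lambda_\sigma\ge0$ and $(O_\sigma\mu^\sigma,Z_\sigma\mu^\sigma)\in\lambda_\sigma M_\sigma$. Hence

$$\gamma\cdot O_\sigma\mu^\sigma+\sum_\tau(Z_\sigma\mu^\sigma)_\tau\,\nu_\tau\ge\lambda_\sigma\nu_\sigma.$$

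Summing over $\sigma$ and using (4) and (5) gives $\gamma\cdot(x,y)\ge\nu_{\rm start}$. By Lemma 6, $\nu_{\rm start}$ is the minimum of $\gamma$ over $P1(G,k)$. Since $\gamma$ is arbitrary, $(x,y)\in P1(G,k)$.

For each $h$ there are $(b+1)k$ fill states and at most $bp$ split states, and the pick states have $bk$ moves in total. The size is therefore at most

$$|\mathcal H|\left(kn(b+1)^{w+2}+n(bp)^{w+2}+bk+k\right).$$

The theorem follows from $|\mathcal H|=O(n)$ and (2). □

## 3 Small tight formulations for cacti and outerplanar graphs

Theorem 4 gives size $O(k)$ for a single edge. By (1), it gives size $O(nk)$ for a tree. The next proposition, together with (1), proves the upper bound in Theorem 2(i).

**Proposition 7.** *If $G$ is a cycle with $s$ nodes, then $\mathrm{xc}(G,k)=O(sk\min\{k,s\log k\})$.*

*Proof.* Fix a node $v$. On the face $x_{vt}=1$ we have $y_{uv}=x_{ut}$ for both neighbors $u$ of $v$. This face is thus an affine image of the polytope of the path $G-v$. The union over $t$ gives size $O(sk^2)$.

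For the second bound, number the colors with $\lceil\log_2k\rceil$ binary digits. In a nonconstant coloring, some ordered pair $(u,v)$ of adjacent nodes has a digit that is $0$ at $u$ and $1$ at $v$. For a fixed pair and digit, these colorings form a face of $P1(G-uv,k)$, extended by $y_{uv}=0$. The union of these $2s\lceil\log_2k\rceil$ faces and the simplex of constant colorings gives size $O(s^2k\log k)$. □

For outerplanar graphs, we apply the bond formulation to pieces that are small compared with $k$. This proves Theorem 2(ii).

**Proposition 8.** *If $G$ is outerplanar, then $\mathrm{xc}(G,k)=O(nk^{2.9})$.*

*Proof.* The shores of a triangulated polygon with $s$ nodes are the arcs of its boundary, so there are fewer than $s^2$ of them. For such a polygon, Theorem 4 with $w=2$ gives size

$$O\big(s^{10}(k+s^4)\big).\tag{6}$$

After adding edges, we may assume that $G$ is a triangulated polygon. Its triangles form a tree. We root this tree at a triangle with a side on the boundary, so that every triangle has at most two children. Put $\rho=k^{1/10}$. A triangle is *heavy* if it is the root or if its subtree has more than $\rho$ triangles.

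The *piece* of a heavy triangle consists of that triangle and the subtrees of its children that are not heavy. It is a triangulated polygon with at most $2\rho+3$ nodes. The pieces are the bags of a tree decomposition in which adjacent bags share one edge, and they have at most $3n$ nodes in total. By Lemma 3, it suffices to give each piece a tight formulation that also expresses the joint distribution of the two colors on each shared edge.

A triangle with two heavy children is its own piece, and we use one variable for each of its $k^3$ colorings. Such triangles are fewer than the leaves of the tree of heavy triangles. The subtrees of those leaves are disjoint, so there are at most $n/\rho$ such triangles.

Every other piece has at most two shared edges. They are sides of one triangle, so they have a common node $v$. We apply Balas' formulation to the $k$ faces $x_{vt}=1$ of the polytope of the piece. The probability that $v$ has color $t$ and a node $u$ has color $t'$ is a coordinate of $\lambda_tp_t$, so the required joint distributions are linear in the variables. By (6), a piece with $s$ nodes needs size $O(k\cdot s^{10}k)=O(k^2\rho^9s)$.

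The total size is $O(nk^3/\rho+nk^2\rho^9)=O(nk^{2.9})$. □

## 4 Lower bounds on the size of tight formulations

### 4.1 A counting lemma

We use the following consequence of Yannakakis' theorem (see [19, 9]). Let $F$ be a polytope of positive dimension with a formulation of size $r$. Consider a matrix of values of affine functions that are nonnegative on $F$, evaluated at points of $F$. Then its positive entries can be covered by $r$ rectangles that contain only positive entries.

Write $[q]=\{1,\dots,q\}$. A *word* is an element $a$ of $[q_1]\times\dots\times[q_D]$. We identify it with the subset $\{(j,a_j):j\in[D]\}$ of $\Omega=\{(j,i):j\in[D],\,i\in[q_j]\}$, and we call $j$ the *position* of $(j,i)$. We write $\mathbf 1[\cdot]$ for an indicator.

**Lemma 9.** *Let $Q=q_1\cdots q_D\ge2$. Suppose that every coloring $c$ in a face $F$ of $P1(G,k)$ is assigned a word $a(c)$, and that the following hold.*

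*(i) For each $\omega\in\Omega$, the indicator $\mathbf 1[\omega\in a(c)]$ is given by an affine function $g_\omega$ on $F$.*

*(ii) For each pair $\omega\ne\omega'$, there is an affine function $g_{\omega\omega'}$ with $g_{\omega\omega'}(c)\ge\mathbf 1[\omega,\omega'\in a(c)]$ for all colorings $c$ in $F$.*

*(iii) Every word is assigned to a coloring at which all inequalities in (ii) are equalities.*

*Then, with $\Lambda=\lceil\log_2Q\rceil$,*

$$\mathrm{xc}(G,k)\ge\frac{Q}{2^D(\Lambda^D+1)}.$$

*Proof.* For $S\subseteq\Omega$, the affine function

$$1-\sum_{\omega\in S}g_\omega+2\sum_{\{\omega,\omega'\}\subseteq S}g_{\omega\omega'}$$

is at least $(|S\cap a(c)|-1)^2$ at every coloring $c$ in $F$, with equality at the colorings in (iii). It therefore suffices to bound the number of rectangles needed for the matrix with entries $(|S\cap a|-1)^2$. This matrix has $Q2^{|\Omega|-D}$ pairs $(S,a)$ with $S\cap a=\emptyset$, and their entries are positive.

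Let $\mathcal S\times R$ be a rectangle of positive entries, so that $|S\cap a|\ne1$ throughout it. For $S\in\mathcal S$, let $R_S$ be the set of words in $R$ disjoint from $S$. Call $S$ *rich* if $|R_S|>\Lambda^D$. For a rich $S$, the words of $R_S$ use more than $\Lambda$ elements at some position. Let $Z_S$ be the set of elements they use at one such position. It is disjoint from $S$.

We claim that for every $Z\subseteq Z_S$,

$$Z=\{\omega:a\cap(S\cup Z)=\{\omega\}\text{ for some }a\in R\}.$$

Each $\omega\in Z$ lies in a word of $R_S$, and this word contains no other element of $S\cup Z$. Conversely, if $a\cap(S\cup Z)=\{\omega\}$, then $\omega\notin S$, since otherwise $|S\cap a|=1$.

Thus $S\cup Z$ determines both $Z$ and $S$, and at most $2^{|\Omega|-\Lambda}\le2^{|\Omega|}/Q$ sets are rich. The rectangle therefore contains at most $2^{|\Omega|}(1+\Lambda^D)$ disjoint pairs. Dividing the two counts proves the lemma. □

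### 4.2 The excluded minors force a quadratic dependence on $k$

Let $F_{r,m}$ consist of $r$ nodes, called *hubs*, and $m$ paths of length two between each pair of hubs. Then $F_{2,m}=K_{2,m}$. For $r\ge3$, the graph $F_{r,m}$ has treewidth $r-1$. The next proposition with $r=w+1$ thus proves Theorem 2(iii).

**Proposition 10.** *Fix $r\ge2$, $\varepsilon>0$ and $C$. The bound $\mathrm{xc}(G,k)\le Ck^{r-\varepsilon}n^C$ fails for some $k$ and some $G=F_{r,m}$. For $r=2$, it also fails for some $k$ and some $G=\Gamma_m$.*

*Proof.* Fix an integer $\ell\ge1$ with $\varepsilon\ell>2C$. Let $q$ be large, $k=rq^\ell$ and $m=(\ell q)^2$. Split $K$ into palettes $J_1,\dots,J_r$, each identified with $[q]^\ell$. We restrict to the face on which hub $u_i$ takes a color in $J_i$. The word of a coloring is the concatenation of the hub colors, so $D=r\ell$ and $Q=q^{r\ell}$. If $\omega$ and $\omega'$ belong to positions of the same hub, the exact indicators required in Lemma 9 are sums of $x$-variables of that hub.

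In $F_{r,m}$, a common neighbor $v$ of $u_i$ and $u_j$ satisfies $y_{vu_i}+y_{vu_j}\le1$ on this face. We impose equality for all such $v$. Each of these nodes then takes the color of one of its two hubs, and all choices are independent.

For every $\omega$ belonging to $u_i$ and $\omega'$ belonging to $u_j$, with $i<j$, reserve a separate common neighbor $v$ and put

$$g_{\omega\omega'}=\sum_{t\in J_i:\ \omega\in t}x_{vt}+\sum_{t\in J_j:\ \omega'\in t}x_{vt}.$$

Its value is $\mathbf 1[\omega\in a]$ or $\mathbf 1[\omega'\in a]$, according to the choice at $v$. Both are at least $\mathbf 1[\omega,\omega'\in a]$, and the smaller one equals it. So Lemma 9 applies.

In $\Gamma_{m+1}$, we take the nodes of the first layer as the two hubs and impose $y_e=0$ on the edge within each layer. The uncut edges between consecutive layers then form a matching, so there are at most two. We impose that there are exactly two. On this face, each of the other $m$ layers carries the two hub colors in either order, independently of the others. One node from each of these layers plays the role of $v$.

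In both cases $n=O(q^2)$, and Lemma 9 gives $\mathrm{xc}(G,k)=\Omega(q^{r\ell}/\log^{r\ell}q)$. For large $q$, this exceeds $Ck^{r-\varepsilon}n^C=O(q^{r\ell-\varepsilon\ell+2C})$. □

### 4.3 Cycles and parallel paths

Let $\Theta_{s,q}$ consist of two hubs joined by $s$ internally disjoint paths with $q$ edges each. Part (i) below completes the proof of Theorem 2.

**Proposition 11.**

*(i) If $G$ is a cycle and $n,k\ge4$, then $\mathrm{xc}(G,k)=\Omega\big(nk\min\{k,n\}/\log^3(nk)\big)$.*

*(ii) For fixed $s\ge2$, if $G=\Theta_{s,q}$ with $q\ge2$ and $k=2q^s$, then $\mathrm{xc}(G,k)=\Omega(kn^s/\log^{s+1}n)$.*

*Proof.* Restrict the hubs $u_1,u_2$ of $\Theta_{s,q}$ to disjoint palettes $J_1,J_2$. Every path then has a cut edge, and we pass to the face on which every path has exactly one.

Let $u_1=v_0,\dots,v_q=u_2$ be the $j$-th path, and let its cut edge be the $a_j$-th. On this face,

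$$\begin{aligned}x_{v_{i-1}t}-x_{v_it}&=\mathbf 1[c(u_1)=t,\ a_j=i]&&\text{for }t\in J_1,\\ x_{v_it}-x_{v_{i-1}t}&=\mathbf 1[c(u_2)=t,\ a_j=i]&&\text{for }t\in J_2.\end{aligned}\tag{7}$$

These functions are nonnegative on the face. By setting some of them to zero, we obtain a smaller face on which $a_j$ is a prescribed function of $c(u_1)$.

For (i), let $q=\lfloor n/2\rfloor$ and $\kappa=\lfloor k/2\rfloor$. Then $\Theta_{2,q}$ is a minor of $G$. Take $J_1=[\min\{q,\kappa\}]$ and $|J_2|=\kappa$, and force $a_1=c(u_1)$. We use the word $(a_1,a_2,c(u_2))$.

For (ii), identify $J_1$ with $[q]^s$, take $|J_2|=q^s$, and force $(a_1,\dots,a_s)=c(u_1)$. We use the word $(a_1,\dots,a_s,c(u_2))$.

In both cases every word occurs, and all indicators in Lemma 9 are sums of functions in (7). The lemma applies with $D=3$ and $Q=q\kappa\min\{q,\kappa\}$ in (i), and with $D=s+1$ and $Q=q^{2s}$ in (ii). □

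The graph $\Theta_{s,q}$ has no $\Gamma_2=K_4$ minor. It has no $K_{2,s+1}$ minor, because its cycle space has dimension $s-1$. For the class defined by excluding $K_{2,m}$ and $\Gamma_m$ with $m\ge3$, the degree $C$ in Theorem 1(a) is therefore at least $m-1$.

### 4.4 The characterization

We need one more fact, whose proof is in Appendix A.

**Proposition 12.** *For every $m$ there is $d$ such that every connected graph with $n$ nodes and with no $K_{2,m}$ minor and no $\Gamma_m$ minor has at most $n^d$ shores.*

*Proof of Theorem 1.* Suppose that (c) holds. Proposition 12 gives (d). A class that excludes a planar minor has bounded treewidth [17], so Theorem 4 and (1) give (a). Applying (a) to each block and using (1) gives the last statement of the theorem. Clearly (a) implies (b).

Suppose that (c) fails. Since $\mathcal G$ is minor-closed, it contains all the graphs $K_{2,m}$ or all the graphs $\Gamma_m$. Then (b) fails by Proposition 10. Also (d) fails, because $K_{2,m}$ has at least $2^m$ bonds and $\Gamma_m$ has at least $2^{m-1}$. □

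**Corollary 13.** *A minor-closed class has tight formulations of size $O(nk)$ for all $k$ if and only if its blocks have bounded size.*

*Proof.* Sufficiency follows from Theorem 4 and (1). Every sufficiently large 2-connected graph has a long cycle or a large $K_{2,m}$ as a minor [6, Section 9.4]. A class with unbounded blocks therefore contains all cycles or all $K_{2,m}$. Now apply Proposition 11(i) with $k=n$, or Proposition 10. □

## A Excluding the two minors leaves polynomially many bonds

In this appendix we prove Proposition 12. Let $G$ be connected, with no $K_{2,m}$ minor and no $\Gamma_m$ minor. By [17], its treewidth is at most some $w=w(m)$.

A set $Z\subseteq V$ is *shattered* if each of its subsets is the intersection of $Z$ with a shore. By the Sauer-Shelah lemma, if no set of size $d$ is shattered, there are at most $\sum_{i<d}\binom ni$ shores. It therefore suffices to derive a contradiction from a shattered set $Z$ that is sufficiently large in terms of $m$.

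### A.1 A long linked chain of separations

A *separation* is a pair $(L,R)$ with $L\cup R=V$ and no edge between $L\setminus R$ and $R\setminus L$. Its *order* is $|L\cap R|$. A *chain* of length $N$ is a sequence of separations $(L_i,R_i)$, $0\le i\le N$, such that $L_{i-1}\subseteq L_i$, $R_{i-1}\supseteq R_i$, and each *interior* $I_i=V\setminus(L_{i-1}\cup R_i)$ meets $Z$.

Put $S_i=L_i\cap R_i$, and call $V_i=R_{i-1}\cap L_i=S_{i-1}\cup I_i\cup S_i$ the $i$-th *segment*. The interiors are pairwise disjoint and avoid every $S_j$, and the neighbors of $I_i$ lie in $V_i$. A subsequence of a chain is again a chain.

*Claim 1. There is a chain of order at most $w+1$ whose length tends to infinity with $|Z|$.*

*Proof of Claim.* Take a tree decomposition of width at most $w$ whose tree has maximum degree three and has, for each $z\in Z$, a separate leaf whose bag contains $z$. The subtree spanned by these leaves has a path $\Pi$ through $\Omega(\log|Z|)$ of its branch nodes. So we can select $\Omega(\log|Z|)$ elements of $Z$ whose leaves have distinct nearest nodes on $\Pi$.

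For each selected $z$, project the subtree of bags containing $z$ onto $\Pi$. This gives an interval. If a node of $\Pi$ lies in this interval, then either its bag contains $z$ or it is the node nearest to the leaf of $z$. Each node thus lies in at most $w+2$ intervals, and at least a fraction $1/(w+2)$ of the intervals are pairwise disjoint. Choose an edge of $\Pi$ between each two consecutive ones. The separations defined by these edges form the chain. ♢

A chain is *linked* if, for some $s$, all $S_i$ have size $s$ and $G[R_0\cap L_N]$ has $s$ disjoint paths from $S_0$ to $S_N$.

*Claim 2. For all $s$ and $N$, a sufficiently long chain of order at most $s$ yields a linked chain of length $N$ and order at most $s$.*

*Proof of Claim.* We use induction on $s$, the case $s=0$ being trivial. Take many consecutive subchains of length $N$, with one unused segment between neighbors. If one of them, running from index $i$ to $j$, has $s$ disjoint paths from $S_i$ to $S_j$ in $G[R_i\cap L_j]$, it is linked.

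Otherwise, Menger's theorem gives in each such graph a separation $(L,R)$ of order less than $s$ with $S_i\subseteq L$ and $S_j\subseteq R$. Then $(L\cup L_i,R\cup R_j)$ is a separation of $G$ of the same order. These separations form a long chain, because the unused segments supply nodes of $Z$. We apply the induction hypothesis to it. ♢

### A.2 Reduction to two paths

Take a long linked chain, and call its disjoint paths *rails*. Each rail meets each $S_i$ exactly once, and meets these sets in order.

A *patch* is a component left when the rails are deleted from $G[R_0\cap L_N]$. It lies in one interior, and its neighbors lie on rails. Since $G$ is connected, we can assign each patch to an adjacent rail. The *territory* of a rail is the rail together with its patches.

For $i<j$, record the following data about the merged segment $R_i\cap L_j$:

- which rails meet it in a single node;
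- which pairs of rails are *joined* in it by an edge;
- which pairs of rails are adjacent to a common patch in it;
- which territories contain a node of $Z$ in its interior.

The number of possible records is bounded in terms of $w$. By Ramsey's theorem, we may pass to a subchain of length $N=6m+16$ in which all segments have the same record, and we truncate the rails accordingly. Every rail is now either a single node or *proper*, meaning that its nodes in $S_0,\dots,S_N$ are distinct.

No two rails are adjacent to a common patch, since the two rails and one such patch from each segment would give a $K_{2,m}$ minor. A proper rail is joined to at most one other rail. Otherwise its subpaths in the odd segments and the two other rails would give a $K_{2,m}$ minor.

Some rail $P$ has a node $z_i\in Z\cap I_i$ in its territory for every $i$. Since $Z$ is shattered, we can fix a bond with the even $z_i$ on one side and the odd $z_i$ on the other. If $P$ were a single node $v$, the $z_i$ would lie in distinct components of $G-v$, and the side avoiding $v$ would be disconnected. So $P$ is proper. Let $p_i$ be its node in $S_i$.

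Let $Q$ be the rail joined to $P$, if there is one, and let $q_i$ be its node in $S_i$. Let $A_i$ be the part of the territory of $P$ in $V_i$. Define $B_i$ in the same way for $Q$ if $Q$ is proper. Put $B_i=Q$ if $Q$ is a single node, and $B_i=\emptyset$ if $Q$ does not exist. Let $H_i=G[A_i\cup B_i]$, and let $T_i$ be the set of nodes of $S_i$ on $P$ or $Q$. The restrictions on patches and joined rails give:

$(*)$ For $i\le j$, a node of $H_i\cup\dots\cup H_j$ outside $T_{i-1}\cup T_j$ has all its edges in $H_i\cup\dots\cup H_j$.

A side of the bond *crosses* $H_i$ if it contains a path of $H_i$ from $T_{i-1}$ to $T_i$, possibly a single node. Let $i\ge3$ and $j\ge i+3$. Each side contains one of $z_{i+1},z_{i+2}$ and one of $z_1,z_2$, and so it contains a path between them. By $(*)$, this path makes the side cross $H_i$ or $H_j$. Hence each side fails to cross for at most three indices $i\ge3$, and both sides cross $H_i$ for all but at most eight indices. In particular, $Q$ exists.

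If both sides cross $H_i$, each contains exactly one node of $T_{i-1}$ and one of $T_i$. By $(*)$, the bond then divides $H_i$ into two connected parts. Call such an index $i$ *irregular* if these parts are not $A_i$ and $B_i$.

If the bond divided both $H_i$ and $H_{i+1}$ in the regular way, then $z_i$, $p_i$ and $z_{i+1}$ would be on the same side, contrary to its choice. So at least $N/2-8=3m$ indices are irregular.

### A.3 The irregular segments give an excluded minor

Call an index $i$ *loose* if some $p_{i-1}$-$p_i$ path in $G[A_i]$ misses a node of $A_i$ that has a neighbor in $B_i$, or if the same holds for $q_{i-1},q_i$ with $A_i$ and $B_i$ exchanged.

In the first case, delete this path from $G[A_i]$. The component containing the missed node lies in $I_i$, and is adjacent both to the path and to $B_i$. The second case is symmetric. Suppose that $m$ indices are loose. For each of them, replace $A_i$ or $B_i$ by the chosen path, and then contract $\bigcup_iA_i$ and $\bigcup_iB_i$. Together with the $m$ components, this gives a $K_{2,m}$ minor. So at least $2m-1$ irregular indices are not loose.

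*Claim 3. If $i$ is irregular and not loose, then $H_i$ has edges $uv$ and $u'v'$ such that $u$ precedes $u'$ on $P$ and $v'$ precedes $v$ on $Q$.*

*Proof of Claim.* Let $A'\ni p_{i-1}$ and $B'\ni q_{i-1}$ be the two parts of $H_i$. Let $P'\subseteq A'$ and $Q'\subseteq B'$ be paths from $p_{i-1}$ and $q_{i-1}$ to $T_i$.

Suppose that $P'\subseteq A_i$. Then $P'$ ends at $p_i$, and since $i$ is not loose, it contains every node of $A_i$ with a neighbor in $B_i$. The connected set $B'$ meets $B_i$ and avoids these nodes, so $B'\subseteq B_i$, and in particular $Q'\subseteq B_i$. Symmetrically, $Q'\subseteq B_i$ implies $A'\subseteq A_i$. Thus either of the inclusions $P'\subseteq A_i$ and $Q'\subseteq B_i$ implies $A'=A_i$ and $B'=B_i$, which contradicts irregularity.

We can therefore let $uv$ be the first edge of $P'$ from $A_i$ to $B_i$, and $v'u'$ the first edge of $Q'$ from $B_i$ to $A_i$. The four ends are distinct. Since $i$ is not loose, $u,u'$ lie on $P$ and $v,v'$ lie on $Q$.

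If $u'$ preceded $u$, we could follow $P'$ to $u$ and then $P$ to $p_i$. This walk in $G[A_i]$ avoids $u'$, so $i$ would be loose. Hence $u$ precedes $u'$. In the same way, $v'$ precedes $v$. ♢

Apply Claim 3 to $2m-1$ indices. For each of them, cut $P$ at an edge between $u$ and $u'$, and cut $Q$ at an edge between $v'$ and $v$. Contracting the resulting subpaths gives $2m$ layers of two nodes, with all four edges between consecutive layers. Contracting the two rail edges between layers $2j-1$ and $2j$, for $j=1,\dots,m$, gives $\Gamma_m$ as a minor. This contradiction proves Proposition 12. □
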